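# Recovering the Sample from Robust Shrinkage Covariance Matrix Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couillet and McKay (2014) proved that, when the dimension $N$ and the sample size $n$ grow with $N/n\to c$, the Abramovich–Pascal and Chen estimators of scatter both approach linear shrinkages of one sample covariance matrix. To first order, a second estimator computed on the same data is therefore redundant. This article shows that a bounded number of these estimators nevertheless determine every observation, up to its scale. Apart from boundary values of $c$, the number required is exactly $\max\{2,\lceil 2/c\rceil\}$. For $c>1$, we also find the precision at which $k$ Abramovich–Pascal estimators stop revealing the data. Up to logarithms, it is $N^{-1/2-1/(k-1)}$ in spectral norm. Below this level a polynomial-time procedure recovers almost all observations, and above it a suitable rounding hides almost all of them.

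## 1. Introduction

Covariance estimates often circulate in place of the data that produced them, for instance when the data are medical records or proprietary returns. It is also common to compute several estimates from one sample, in order to compare methods or regularization levels. For the linear shrinkage of Ledoit and Wolf (2004), varying the shrinkage level discloses nothing beyond the sample covariance matrix. That matrix is unchanged when the $N\times n$ data matrix is multiplied on the right by an orthogonal matrix, so a large Gaussian sample cannot be recovered from it.

For impulsive data, one prefers the shrinkage versions of the M-estimator of Tyler (1987). The two standard ones are the Abramovich–Pascal estimator $\hat C_N(\rho)$ (Abramovich and Spencer, 2007; Pascal et al., 2014) and the Chen estimator $\check C_N(\rho)$ (Chen et al., 2011). Couillet and McKay (2014) showed that both are asymptotically linear shrinkages of a single sample covariance matrix, and concluded that either may replace the other. The spectral norm error was later bounded by $N^{-1/2+\varepsilon}$ for $\hat C_N(\rho)$ (Couillet et al., 2016), and non-asymptotic concentration bounds followed (Goes et al., 2020; Romanov et al., 2023). Without shrinkage, Elmerraji et al. (2026) compare Tyler's estimator with the spatial sign covariance matrix at second order in Frobenius risk.

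These works measure the size of the remainder. We ask instead what information it carries: *do several robust shrinkage estimators say more about the sample than one does?* Since the estimators ignore the norms and the order of the observations, the most they can reveal is the set of lines spanned by the observations. Our findings are the following.

- Any $k$ distinct estimators, from either family, determine these lines for almost every sample if $n\le N$ and $k\ge2$, or if $N<n\le k(N-5k)/2$. They do not if $n>k(N+2)/2$.
- When $c>1$, recovery from $k$ perturbed Abramovich–Pascal estimators passes from almost complete to almost nil at precision $N^{-1/2-1/(k-1)}$. The exponent tends to $1/2$ as $k$ grows, so the sample becomes readable just below the known approximation error.
- When $n<N$, the two optimally tuned estimators of Couillet and McKay, whose normalized difference tends to zero, yield the sample through one eigendecomposition.

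To our knowledge, the question has not been considered before, but several of the tools have. Diagonalizing one scatter matrix against another underlies invariant coordinate selection (Tyler et al., 2009). It gives nothing for affine equivariant scatter matrices when $n\le N$, as these are then all proportional (Tyler, 2010). Extracting rank-one terms from two weighted sums is Jennrich's method (Harshman, 1970). Its stability, and that of joint diagonalization, depend on gaps between ratios of weights (Cardoso, 1994; Bhaskara et al., 2014; Goyal et al., 2014; Beltrán et al., 2019). For $n>N$ we use the results of Abo and Brambilla (2009) and Massarenti and Mella (2024) on generic tensors. In that literature the weights are free or independently random, or their gaps are assumed. Here they are implicit functions of the vectors they multiply, and they are asymptotically all equal. Most of our work addresses this point.

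Reconstruction from released statistics goes back to Dinur and Nissim (2003). Balle et al. (2022) and Cairney-Leeming et al. (2026) recover one record from a fitted model when the other records are known. No record is assumed known here.

Section 2 states the two theorems, Section 3 treats the tuned estimators, and Section 4 lists what remains open. The proofs are in Section 5.

*General notations.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^+$ for the pseudo-inverse, $\lambda_1(A)$ for the smallest eigenvalue and $s_{\min}(A)$ for the smallest singular value. The all-ones vector is $\mathbf 1$. We set $c_N=N/n$ and $\phi(t)=t/(1+t)$. All data are real.

## 2. Main results

Let $X=[x_1,\dots,x_n]\in\mathbb R^{N\times n}$. For $\rho\in(\max\{0,1-c_N^{-1}\},1)$, the Abramovich–Pascal estimator is the positive definite solution of
$$
\hat C_N(\rho)=(1-\rho)\frac1n\sum_{i=1}^n\frac{x_ix_i^T}{\frac1Nx_i^T\hat C_N(\rho)^{-1}x_i}+\rho I_N .
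$$
For $\rho\in(0,1)$, the Chen estimator solves
$$
\check C_N(\rho)=\frac{\check B_N(\rho)}{\frac1N\operatorname{tr}\check B_N(\rho)},\qquad
\check B_N(\rho)=(1-\rho)\frac1n\sum_{i=1}^n\frac{x_ix_i^T}{\frac1Nx_i^T\check C_N(\rho)^{-1}x_i}+\rho I_N .
$$

A *release of size $k$* consists of the estimators associated with $k$ distinct pairs (family, $\rho$), fixed in advance. It *determines* $X$ if every sample of size $n$ for which the same matrices solve the same equations has the same columns as $X$, up to order and nonzero factors.

**Theorem 1 (Exact recovery).** *Let $N\ge2$ and $n\ge3$, and consider any release of size $k$. The following hold for Lebesgue-almost every $X$.*

*(i) If $n\le N$ and $k\ge2$, the release determines $X$.*

*(ii) If $n>N$ and $2n\le k(N-5k)$, the release determines $X$.*

*(iii) If $k=1$ or $2n>k(N+2)$, a continuum of different sets of $n$ lines produce the same release as $X$.*

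*Proof.* See Section 5.2.

The parameters are arbitrary, and may be as close to one another as one likes. We now specialize to the large dimensional elliptical model.

**Assumption 1 (Dimensions).** As $N\to\infty$, $c_N\to c\in(0,\infty)$.

**Assumption 2 (Data).** We have $x_i=\sqrt{\tau_i}\,C_N^{1/2}y_i$, where $\tau_i>0$ and the $y_i$ are independent and uniform on the sphere of radius $\sqrt N$. The eigenvalues of $C_N$ have mean one and lie in a fixed interval $[\kappa^{-1},\kappa]$. Their empirical distribution converges to a law $\nu$.

The lines spanned by the $x_i$ then have a joint density, and Theorem 1 gives the exact count.

**Corollary 1 (Number of estimators).** *Let Assumptions 1 and 2 hold, with $2/c\notin\{2,3,\dots\}$. For all large $N$, a release of size $k$ determines the sample with probability one if*
$$
k\ge\max\{2,\lceil 2/c\rceil\},
$$
*and with probability zero otherwise.*

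Theorem 1 supposes that the matrices are known exactly. To study finite precision, fix $k\ge2$ and distinct $\rho_1,\dots,\rho_k\in(\max\{0,1-c^{-1}\},1)$. An *$\eta$-perturbation* is a list of symmetric matrices $\tilde C_j$, possibly depending on the sample, with $\|\tilde C_j-\hat C_N(\rho_j)\|\le\eta$. A *decoder* is a measurable map from such lists to lists of at most $n$ unit vectors $\hat u_l$. Its overlap with the $i$th observation is
$$
\mathrm{ov}_i=\max_l\frac{|\hat u_l^Tx_i|}{\|x_i\|}.
$$

**Theorem 2 (Precision threshold).** *Let Assumptions 1 and 2 hold, and put*
$$
\eta_N^\star=N^{-\frac12-\frac1{k-1}} .
$$

*(i) Let $c>1$ and $\eta=\eta_N^\star(\log N)^{-3}$. There is a polynomial-time decoder such that, with probability tending to one and for every $\eta$-perturbation, $\mathrm{ov}_i\ge1-O(1/\log N)$ for all but $o(n)$ indices. If instead $\eta=N^{-\frac12-\frac2{k-1}}(\log N)^{-3}$, this holds for all indices.*

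*(ii) Let $c>0$ and $\eta=\eta_N^\star(\log N)^{5}$. There is a random $\eta$-perturbation such that, for every $\varepsilon>0$ and every sequence of decoders, even depending on $C_N$,*
$$
\mathbb P\big(\#\{i:\mathrm{ov}_i\ge\varepsilon\}\ge\varepsilon n\big)\to0 .
$$

*Proof.* See Section 5.3.

For $c>1$, the critical precision is thus $N^{-3/2}$ for two estimators, $N^{-1}$ for three and $N^{-5/6}$ for four. The exponent has a simple origin. Each observation receives $k$ weights, whose ratios form a point of $\mathbb R^{k-1}$. These $n$ points spread over a region of width about $N^{-1/2}$, so their typical spacing is about $\eta_N^\star$. An observation can be extracted when its point is resolved from the others. It is hidden when many points are merged with it.

## 3. Application to the optimally tuned estimators

Couillet and McKay (2014, Proposition 2) select the shrinkage parameters from the data. With $u_i=x_i/\|x_i\|$, put
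$$
r_N=\frac{c_N}{\frac1N\operatorname{tr}\big[(c_N\sum_iu_iu_i^T)^2\big]-1},\qquad
m_N(\rho)=\frac1n\sum_{i=1}^nu_i^T\check C_N(\rho)^{-1}u_i .
$$
Their parameters $\hat\rho_N$ and $\check\rho_N$ solve
$$
\frac{\hat\rho_N}{\frac1N\operatorname{tr}\hat C_N(\hat\rho_N)}=r_N,\qquad
\frac{\check\rho_N\,m_N(\check\rho_N)}{1-\check\rho_N+\check\rho_N\,m_N(\check\rho_N)}=r_N. \tag{1}
$$
Unless $\nu$ is a point mass, their results show that almost surely $0<r_N<1$ for large $N$. Both tuned estimators then reach the optimal limiting Frobenius loss, and their difference after trace normalization tends to zero in spectral norm. Theorem 1 does not cover data-dependent parameters, but its conclusion persists.

**Proposition 1 (Two tuned estimators suffice).** *Let $3\le n<N$. For almost every $X$ with $0<r_N<1$, both equations in (1) have a unique solution. With $A=\hat C_N(\hat\rho_N)$ and $B=\check C_N(\check\rho_N)$, the matrix*
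$$
\big(B-\lambda_1(B)I_N\big)\big(A-\lambda_1(A)I_N\big)^+
$$
*has $n$ simple nonzero eigenvalues, with eigenvectors $x_1,\dots,x_n$.*

*Proof.* See Section 5.4.

The reason is that one rule prescribes the arithmetic mean of the weights, while the other assigns the same value to their harmonic mean. The two rules therefore select nearby but different points of one curve.

## 4. Concluding remarks

Robust and linear shrinkage are asymptotically equivalent as estimators, yet they disclose very different amounts of information. For fixed $k$, a release of $k\ge2$ robust estimators determines a sample of size up to $kN/2+O(k^2)$. When $c>1$, polynomial precision is enough to read it.

Some cases remain open. When $2/c$ is an integer at least $2$, Theorem 1 only confines the required number to $\{2/c,\,2/c+1\}$. For $n>N$ we prove uniqueness, but give neither an efficient algorithm nor a stability bound. Finally, Theorem 2 concerns Abramovich–Pascal estimators under worst-case perturbations. Independent noise may have a different threshold.

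## 5. Proofs

We first place both families on one curve of weighted sample covariance matrices. Theorem 1 then follows by showing that the weights are generic relative to most coordinates of the data. Theorem 2 rests on a small-ball estimate for their ratios and on a rotation argument.

### 5.1. A common parametrization

Let $\mathcal U$ be the set of $X$ such that each subspace of dimension $d\le N-1$ contains at most $d$ columns, with one relaxation: when $n\ge N+2$, a hyperplane may contain $N$ columns. This set is open and has full measure. If $n\notin\{N,N+1\}$, its complement is a finite union of determinantal sets of codimension at least two, so $\mathcal U$ is connected. Otherwise $X=A$ or $X=[A,Aa]$, with $A$ invertible and all $a_i\ne0$, and sign changes of rows and columns permute the components transitively. These changes preserve the property of being determined. It therefore suffices to prove Theorem 1(i)–(ii) on one component.

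For $0<\theta<\theta_+=\min\{1,c_N\}$, consider
$$
\Sigma_\theta=I_N+\sum_{i=1}^nw_ix_ix_i^T,\qquad w_i\,x_i^T\Sigma_\theta^{-1}x_i=\theta . \tag{2}
$$
This is the equation for $\hat C_N(\rho)/\rho$ with $\theta=(1-\rho)c_N$. By Sun et al. (2014, Theorem 11 and Proposition 13), it has a unique positive definite solution if each subspace of dimension $1\le d\le N-1$ contains fewer than $d/\theta$ columns. This holds on $\mathcal U$. In the relaxed case, use $\theta N<N^2/(N+2)\le N-1$.

With $\Sigma_{(i)}=\Sigma_\theta-w_ix_ix_i^T$, the Sherman–Morrison formula gives
$$
w_i\,x_i^T\Sigma_{(i)}^{-1}x_i=\beta:=\frac{\theta}{1-\theta},\qquad
\Sigma_\theta^{-1}x_i=(1-\theta)\Sigma_{(i)}^{-1}x_i . \tag{3}
$$

Write $G=X^TX$, $W=\operatorname{diag}(w_i)$, $\xi_i=\log w_i$ and
$$
K=\phi(W^{1/2}GW^{1/2})=W^{1/2}X^T(I_N+XWX^T)^{-1}XW^{1/2}.
$$
Equation (2) says that $K_{ii}=\theta$ for all $i$. For arbitrary positive weights,
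$$
H_{il}:=\frac{\partial K_{ii}}{\partial\xi_l}=1_{\{i=l\}}K_{ii}-K_{il}^2 .
$$
The matrix $H$ is symmetric with nonpositive off-diagonal entries. At a solution, its row sums are $(K-K^2)_{ii}\ge\theta(1-\|K\|)=\theta/\|\Sigma_\theta\|$. Hence $H$ is invertible, $H^{-1}$ has nonnegative entries, and
$$
\|H^{-1}\|_{\infty\to\infty}\le\|\Sigma_\theta\|/\theta . \tag{4}
$$
By the implicit function theorem, the weights are analytic in $(X,\theta)$, and $\partial_\theta\xi=H^{-1}\mathbf 1$ has positive entries.

For the Chen estimator, put $b=\frac1N\operatorname{tr}\check B_N$. Then $\check B_N/\rho$ solves (2) with $\theta=(1-\rho)c_N/b$. Here $\theta<\theta_+$, because $n\theta=\operatorname{tr}K<\min\{n,N\}$. Thus
$$
\check C_N(\rho)=\frac{\Sigma_\theta}{\frac1N\operatorname{tr}\Sigma_\theta},\qquad\text{where}\quad
\theta\,\frac1N\operatorname{tr}\Sigma_\theta=c_N\frac{1-\rho}{\rho}, \tag{5}
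$$
and conversely (5) defines a solution. The function $\theta\operatorname{tr}\Sigma_\theta$ has positive derivative. It increases from $0$ to $\infty$, since $\|K\|\to1$ as $\theta\uparrow\theta_+$. So (5) defines $\theta$ uniquely, analytically in $X$ and injectively in $\rho$. Moreover,
$$
b=\tfrac1N\operatorname{tr}(\check B_N\check C_N^{-1})=1-\rho+\tfrac\rho N\operatorname{tr}\check C_N^{-1},
$$
so $\Sigma_\theta$ can be computed from $\check C_N(\rho)$ and $\rho$ alone.

A release is therefore equivalent to the list
$$
M_j=\Sigma_{\theta_j}-I_N=\sum_{i=1}^nw_{ij}x_ix_i^T=XW_jX^T,\qquad 1\le j\le k .
$$
We call $\theta_j=\theta_j(X)$ the *nodes*. Nodes from the same family are always distinct. Any competing sample gives another representation of the same $M_j$ with positive weights.

### 5.2. Proof of Theorem 1

#### 5.2.1. The case $n\le N$

Here $X$ has rank $n$, and so does any competing sample, since $M_1$ has rank $n$. We have
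$$
M_2M_1^+=XW_2W_1^{-1}X^+ . \tag{6}
$$
If the ratios $w_{i2}/w_{i1}$ are distinct, the eigenvectors of (6) identify the lines. By analyticity and symmetry, it suffices to find one $X\in\mathcal U$ for which the ratios of the first two observations differ.

Take unit vectors that are mutually orthogonal, except that $x_2^Tx_3=t\in(0,1)$. By (3), $w_i=\beta$ for $i\notin\{2,3\}$, and $w_2=w_3=w$ with
$$
\beta=w\big(1-t^2\phi(w)\big).
$$
Thus $w_1/w_2=1-t^2\phi(w)$ is strictly decreasing in $\theta$, and we only need $\theta_1\ne\theta_2$. For fixed $\theta$, the quantity $\operatorname{tr}\Sigma_\theta=N+(n-2)\beta+2w$ is injective in $t$. By (5), a Chen node equals a given Abramovich–Pascal node for at most one $t$. This proves (i).

#### 5.2.2. The case $n>N$

By discarding estimators, we may assume that $k$ is the smallest integer with $2n\le k(N-5k)$. Then $k\ge3$. Also $(k-1)(N-5k+5)<k(N-5k)$, which gives $N>10k-5$.

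Choose $h\in\{4k-3,4k-2\}$ so that $d=N-h$ is even. Then $d\ge k$ and
$$
2(n+1)\le k(N-5k+4)\le k(d-k+2). \tag{7}
$$
Let $\overline X$ consist of the first $d$ rows of $X$ and $\underline X$ of the last $h$ rows, with columns $\overline x_i$ and $\underline x_i$. Put $\mathbf w_i=(w_{i1},\dots,w_{ik})$.

**Lemma 1 (Generic tensors).** *Regard $\overline x_i\in\mathbb C^d$ and $\mathbf w_i\in\mathbb C^k$ as free variables. Outside the zero set of a nonzero polynomial $P$, the vectors $\mathbf w_i\otimes\overline x_i$ are linearly independent, and $\sum_{i\le n}\mathbf w_i\otimes\overline x_i\overline x_i^T$ has no other expression as a sum of at most $n$ terms of this form.*

*Proof.* The terms form the cone over the Segre–Veronese variety $\mathcal V=\mathbb P^{k-1}\times\mathbb P^{d-1}$, embedded by $\mathcal O(1,2)$. It has dimension $D=k+d-2$ and spans $\mathbb P^M$, where $M+1=kd(d+1)/2$. We use two published results.

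- For $d$ even, $k\le d+2$ and $s\le\lfloor k(d-k+2)/2\rfloor$, the $s$th secant variety of $\mathcal V$ has the expected dimension (Abo and Brambilla, 2009, Section 3; the bound is their $\underline s(k-1,d-1)$).
- Let an irreducible nondegenerate variety of dimension $D$ in $\mathbb P^M$ have nondegenerate Gauss map. Suppose that $(n+1)(D+1)\le M+1$ and that its $(n+1)$th secant variety has the expected dimension. Then a general point of its $n$th secant variety lies on a unique $(n-1)$-plane spanned by $n$ points of the variety (Massarenti and Mella, 2024, Theorem 1.5).

By (7), the first result applies with $s=n+1$. The numerical condition in the second follows from (7) and
$$
(d-k+2)(d+k-1)=d(d+1)-(k-1)(k-2).
$$
The Gauss map is finite because $\mathcal V$ is smooth and not linear (Zak, 1993). Since $n\le M-D$, the trisecant lemma shows that the span of $n$ general points contains no further point of $\mathcal V$. A general point of that span is not on the $(n-1)$th secant variety, which has smaller dimension. This proves uniqueness. Independence holds generically because $n\le kd$. ∎

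Our weights are functions of $X$, so Lemma 1 does not yet apply. The next lemma shows that the $h$ discarded rows move them freely, up to one scale factor per estimator.

**Lemma 2 (Freedom of the weights).** *There is $X_0\in\mathcal U$ such that the map*
$$
(X,\alpha)\in\mathcal U\times\mathbb R^k\longmapsto\big(\overline X,\ (\log w_{ij}(X)+\alpha_j)_{i,j}\big)
$$
*has surjective differential at $(X_0,0)$.*

*Proof.* For $a\in(\mathbb Z+\frac{N-1}2)/n\mathbb Z$, let $f_a=n^{-1/2}(e^{2\pi\imath al/n})_{l=1}^n$. These vectors form an orthonormal basis of $\mathbb C^n$. Let $\mathcal A$ be the set of the $N$ frequencies $|a|\le(N-1)/2$, and $\mathcal B$ the set of the $h$ frequencies $|a|\le(h-1)/2$. Set $\lambda_a=0$ outside $\mathcal A$ and $\lambda_a=1$ on $\mathcal A\setminus\mathcal B$. On $\mathcal B$, take $\lambda_a=\lambda_{-a}>1$, with distinct values for distinct $|a|$.

The rows of $X_0$ are $\sqrt{2\lambda_a}\,\Re f_a^T$ and $\sqrt{2\lambda_a}\,\Im f_a^T$ for positive $a\in\mathcal A$, together with $\sqrt{\lambda_0}f_0^T$ if $N$ is odd. The rows coming from $\mathcal B$ form $\underline X_0$. By Vandermonde's formula, any $N$ columns are independent, so $X_0\in\mathcal U$.

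Every function of $G=\sum_a\lambda_af_af_a^*$ has constant diagonal. Hence the solution of (2) is $W=wI_n$, where $t_a=w\lambda_a$ satisfies $\sum_a\phi(t_a)=n\theta$. Also, $\mathbf 1$ is an eigenvector of $H$.

We first make the nodes distinct. At fixed $\theta$, raising the largest value of $\lambda$ increases the largest $t_a$ and decreases the other nonzero ones, subject to $\sum_a\phi'(t_a)\dot t_a=0$. As $\phi'$ is strictly decreasing, $\operatorname{tr}\Sigma_\theta=N+\sum_at_a$ strictly increases. By (5), only finitely many choices of that value produce coinciding nodes. We avoid them, so that $W_j=s_j^{-1}I_n$ with distinct $s_j>0$.

It suffices to prove surjectivity onto the second component when only $\underline X$ and $\alpha$ vary. Put $R_j=(s_jI_n+G)^{-1}$ and $\xi_j=(\log w_{ij})_i$. Since $K=I_n-W^{-1/2}(W^{-1}+G)^{-1}W^{-1/2}$, differentiating $K_{ii}=\theta_j$ gives
$$
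H_j\dot\xi_j+s_j\operatorname{diag}(R_j\dot GR_j)=\dot\theta_j\mathbf 1,\qquad
\dot G=\underline X_0^T\dot{\underline X}+\dot{\underline X}^T\underline X_0 .
$$

Suppose that $\sum_j\mu_j^T(\dot\xi_j+\dot\alpha_j\mathbf 1)=0$ for all variations. Varying $\alpha$ gives $\mu_j\perp\mathbf 1$. The diagonal matrix $\Lambda_j$ with diagonal $s_jH_j^{-1}\mu_j$ then has trace zero, and the terms in $\dot\theta_j$ drop out. Varying $\underline X$ gives $\sum_jR_j\Lambda_jR_j\underline X_0^T=0$, that is,
$$
\sum_jR_j\Lambda_jR_jf_b=0\qquad(b\in\mathcal B). \tag{8}
$$

Fix an integer $q\not\equiv0\pmod n$. The Fourier coefficient $\hat\Lambda_j(q)=f_{b+q}^*\Lambda_jf_b$ does not depend on $b$. Define
$$
g(t)=\sum_{j=1}^k\frac{\hat\Lambda_j(q)}{s_j+t}.
$$
Multiplying (8) on the left by $(\lambda_{b+q}-\lambda_b)f_{b+q}^*$ yields
$$
g(\lambda_b)=g(\lambda_{b+q})\qquad(b\in\mathcal B).
$$

The orbit $b,b+q,b+2q,\dots$ consists of at least two equally spaced points on a circle of length $n$. It must leave $\mathcal B$, which lies in an arc of length $h-1<n/2$. Therefore $g(\lambda_b)\in\{g(0),g(1)\}$ for all $b\in\mathcal B$.

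So $g$ takes at most two values on $\lceil h/2\rceil+2\ge2k+1$ distinct points, and takes one of them at least $k+1$ times. Being rational of degree at most $k$, it is constant. As the $s_j$ are distinct, all $\hat\Lambda_j(q)$ vanish. We also have $\hat\Lambda_j(0)=0$, so $\Lambda_j=0$ and $\mu_j=0$. ∎

By Lemma 2, the image of a neighborhood of $(X_0,0)$ contains an open set. Hence, for some $\alpha$, the analytic function $X\mapsto P\big(\overline X,(e^{\alpha_j}w_{ij}(X))\big)$ is not identically zero on the component of $X_0$. It is therefore nonzero almost everywhere there. The conclusions of Lemma 1 are unaffected by the factors $e^{\alpha_j}$.

Let $X'$ compete with such an $X$. Apply Lemma 1 to the upper left $d\times d$ blocks of the $M_j$. After reordering and rescaling the columns of $X'$, we obtain $\overline x_i'=\overline x_i$ and $\mathbf w_i'=\mathbf w_i$. The upper right blocks then give
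$$
\sum_i(\mathbf w_i\otimes\overline x_i)(\underline x_i-\underline x_i')^T=0 .
$$
By independence, $X'=X$. This proves (ii).

#### 5.2.3. Non-identifiability

Let $\psi(M)=N-\operatorname{tr}(I_N+M)^{-1}$. Summing the second relation in (2) gives $\psi(M_j)=n\theta_j$. Thus $M_j$ lies on a fixed level set of $\psi(M)$ in the Abramovich–Pascal case, and of $\psi(M)\operatorname{tr}(I_N+M)$ in the Chen case.

Both functions have positive derivative along rays. Their level sets are therefore smooth hypersurfaces in the manifold of nonnegative definite matrices of rank $m=\min\{n,N\}$. The release consequently takes values in a manifold of dimension
$$
k\Big(Nm-\frac{m(m-1)}2-1\Big)\le\frac{k(N-1)(N+2)}2 .
$$

Samples with unit columns form a manifold of dimension $n(N-1)$. This is larger if $2n>k(N+2)$, which includes the case $k=1$, $n>N$. If $k=1$ and $n\le N$, it is larger by $(n-1)(n-2)/2>0$. An analytic map has locally constant rank off a null set, so the rank theorem gives a fiber of positive dimension through almost every sample. This proves (iii). ∎

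### 5.3. Proof of Theorem 2

Implicit constants may depend on $k$, $c$, $\kappa$, $\nu$ and the $\rho_j$. Throughout, $N$ is large.

#### 5.3.1. Size and sensitivity of the weights

Giving the $y_i$ independent chi-distributed radii, we replace $x_i$ by the proportional vector $v_i\sim\mathcal N(0,C_N/N)$. The estimators are unchanged. From now on, $V=[v_1,\dots,v_n]$, $G=V^TV$ and $M_j=VW_jV^T$, with $\theta_j=(1-\rho_j)c_N$.

The spectral distribution of $VV^T$ converges almost surely to a law $\mu$. On $(0,\infty)$, this law has a density and mass $\min\{1,c^{-1}\}$ (Silverstein, 1995; Silverstein and Choi, 1995). Define $\bar w_j$ by $\mathbb E\frac1n\operatorname{tr}\phi(\bar w_jG)=\theta_j$. By monotonicity, $\bar w_j$ converges to the solution $w_j^\infty\in(0,\infty)$ of $\int\phi(wt)\,\mu(dt)=1-\rho_j$. These limits are distinct.

Put $\delta=N^{-1/2}\log N$. Call $V$ *$\gamma$-balanced* if $\|V\|\le\gamma$ and, for each $j$, all entries of $\phi(\bar w_jG)-\theta_jI_n$ are at most $\gamma\delta$ in modulus.

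Right orthogonal invariance gives $\mathbb E\,\phi(\bar w_jG)=\theta_jI_n$. The map $V\mapsto\phi(wV^TV)$ is $\sqrt w$-Lipschitz in spectral norm, since $\|V(I_n+wG)^{-1}\|\le1/(2\sqrt w)$. By Gaussian concentration and the usual bounds on extreme singular values (Davidson and Szarek, 2001), there is a constant $\gamma$ such that, with probability tending to one,
$$
V\text{ is }\gamma\text{-balanced},\qquad\min_i\|v_i\|\ge\gamma^{-1},\qquad s_{\min}(V)\ge\gamma^{-1}\ \text{ if }c>1 . \tag{9}
$$

The first assertion below is the known concentration of the weights, proved by the extremal-index argument of Couillet and McKay (2014). We need it in deterministic form.

**Lemma 3 (Sensitivity).** *Let $V\in\mathcal U$ be $\gamma$-balanced, with $\gamma$ fixed. Then $w_{ij}=\bar w_j+O(\delta)$. If $v_1$ moves with velocity $\dot v$ and the other columns are fixed, then, uniformly in $l$,*
$$
\dot\xi_{lj}=-1_{\{l=1\}}\,a_j\,v_1^TQ_j\dot v+O(\delta\|\dot v\|),
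$$
*where $\xi_{lj}=\log w_{lj}$, $a_j=2\bar w_j(1-\theta_j)/\theta_j$ and $Q_j=\big(I_N+\bar w_j\sum_{i\ge2}v_iv_i^T\big)^{-1}$.*

*Proof.* We drop the index $j$. The increasing function $\psi_i(t)=\phi(e^tG)_{ii}$ satisfies
$$
\psi_i(\log\bar w)=\theta+O(\delta),\qquad \frac{\psi_i}{1+e^t\|G\|}\le\psi_i'\le\psi_i .
$$
So $\psi_i'$ is bounded below on $|t-\log\bar w|\le1$. Let $i$ carry the largest weight. Since $K_{ii}$ is nonincreasing in the other weights, $\theta\ge\psi_i(\xi_i)$, and hence $\xi_i\le\log\bar w+O(\delta)$. The smallest weight is treated symmetrically.

It follows that $\|K-\phi(\bar wG)\|=O(\delta)$. With $A=\Sigma_\theta^{-1}$, both $K_{l1}$ and $v_l^TAv_1$ are therefore $O(\delta)$ for $l\ne1$. At fixed weights,
$$
\begin{aligned}
\dot K_{ll}&=2\cdot1_{\{l=1\}}w_1v_1^TA\dot v-2w_lw_1(v_l^TAv_1)(v_l^TA\dot v)\\
&=2\cdot1_{\{l=1\}}w_1(1-\theta)\,v_1^TA\dot v+O(\delta\|\dot v\|).
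\end{aligned}
$$
The weights compensate through $H\dot\xi=-(\dot K_{ll})_l$. We have $He_1=\theta(1-\theta)e_1+O(\delta^2)$ entrywise. By (4), entrywise,
$$
\dot\xi=-\frac{2w_1}{\theta}(v_1^TA\dot v)\,e_1+O(\delta\|\dot v\|).
$$
Finally, (3) gives $\|Av_1-(1-\theta)Qv_1\|=O(\delta)$. ∎

#### 5.3.2. Separation of the weight ratios

Define $p_i=(w_{ij}/w_{i1})_{j=2}^k\in\mathbb R^{k-1}$.

**Lemma 4 (Small balls).** *Let $c>1$. There is an event $\mathcal E$, contained in (9) and of probability tending to one, such that for all $i\ne l$ and all $r>0$,*
$$
\mathbb P\big(\mathcal E,\ \|p_i-p_l\|\le r\big)=O\big((r\sqrt N\log N)^{k-1}\big).
$$

*Proof.* Let $\mathcal E$ require (9), the conditions
$$
\big|Nv_1^TC_N^{-1}Q_jv_1-\operatorname{tr}Q_j\big|\le\sqrt N\log N\quad(j\le k),\qquad
\Gamma:=\big[v_1^TQ_jQ_mv_1\big]_{j,m}\succeq\gamma^{-1}I_k, \tag{10}
$$
and their analogues for every other column.

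We check that $\mathbb P(\mathcal E)\to1$ if $\gamma$ is large. By the Hanson–Wright inequality and a union bound, with probability tending to one and for all columns, the first condition holds and $\Gamma=[\frac1N\operatorname{tr}C_NQ_jQ_m]+o(1)$. The matrix in brackets dominates $\kappa^{-1}[\frac1N\operatorname{tr}Q_jQ_m]$. Removing one column changes the latter traces by $O(1/N)$, so they converge, uniformly in the column, to
$$
\int\frac{\mu(dt)}{(1+w_j^\infty t)(1+w_m^\infty t)} .
$$
This Gram matrix is positive definite, because the $w_j^\infty$ are distinct and $\mu$ has infinite support.

Take $(i,l)=(1,2)$ and condition on $v_2,\dots,v_n$. Let $\mathcal S$ be the set of values of $v_1$ for which $\mathcal E$ holds and $\|p_1-p_2\|\le r$. We average over small linear deformations of $v_1$. Put
$$
\omega=\frac1{\sqrt N\log N},\qquad T_t=I_N+\sum_{j=1}^kt_jQ_j,\qquad t\in[-\omega,\omega]^k .
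$$

Fix $v$ such that $T_{t_0}v\in\mathcal S$ for some $t_0$ in this cube. Every $T_tv$ is within $O(\omega)$ of $T_{t_0}v$. All the matrices $[T_tv,v_2,\dots,v_n]$ therefore have full column rank and are $2\gamma$-balanced.

Let $F(t)=(\xi_{1j}-\xi_{2j})_{j\le k}$ for these matrices. By Lemma 3, the Jacobian of $F$ equals $-\operatorname{diag}(a_j)\Gamma+O(\delta)$ throughout the cube, with $\Gamma$ evaluated at $T_{t_0}v$. Integrating along segments and using (10), we see that $F$ is bi-Lipschitz with bounded constants. Its image lies in a ball of radius $O(\omega)$.

If $T_tv\in\mathcal S$, then $F_j(t)-F_1(t)=O(r)$ for all $j$. So $F(t)$ is within $O(r)$ of the line $\mathbb R\mathbf 1$, and
$$
\operatorname{vol}\{t:T_tv\in\mathcal S\}=O(\omega r^{k-1}). \tag{11}
$$

Let $\varphi$ be the density of $\mathcal N(0,C_N/N)$. For the same $v$, the first condition in (10) holds up to an error $O(N\omega)$. Consequently,
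$$
\log\frac{\varphi(T_tv)\det T_t}{\varphi(v)}=-\sum_jt_j\big(Nv^TC_N^{-1}Q_jv-\operatorname{tr}Q_j\big)+O(N\omega^2)=O(1). \tag{12}
$$
Changing variables for each $t$, averaging over the cube, and using (11) and (12), we get
$$
\int_{\mathcal S}\varphi=(2\omega)^{-k}\iint1_{\mathcal S}(T_tv)\,\varphi(T_tv)\det T_t\,dv\,dt=O\big((r/\omega)^{k-1}\big).\qquad∎
$$

#### 5.3.3. Recovery

Put $r=\eta\log N$, and call $i$ *isolated* if $\|p_i-p_l\|>r$ for all $l\ne i$. By Lemma 4, the expected number of non-isolated indices on $\mathcal E$ is $O(n/\log N)$ for the first value of $\eta$ in Theorem 2(i). It is $O(1/\log N)$ for the second. By Markov's inequality, it suffices to recover every isolated index on $\mathcal E$.

Let $\tilde M_j=\tilde C_j/\rho_j-I_N$, $U=VW_1^{1/2}$ and $D_j=W_jW_1^{-1}$. Then $\tilde M_j=UD_jU^T+O(\eta)$ in spectral norm. The singular values of $U$ are bounded above and away from zero.

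The decoder keeps the top $n$ eigenpairs of $\tilde M_1$ and writes the result as $LL^T$, with $L$ of size $N\times n$. By Weyl's inequality, $LL^T=UU^T+O(\eta)$ and $\|L^+\|=O(1)$. Thus $(L^+U)(L^+U)^T=I_n+O(\eta)$, and polar decomposition gives $L^+U=\Omega+O(\eta)$ with $\Omega$ orthogonal. Using also $L=LL^T(L^+)^T$, we obtain
$$
L\Omega=U+O(\eta),\qquad Y_j:=L^+\tilde M_j(L^+)^T=\Omega D_j\Omega^T+O(\eta). \tag{13}
$$

We locate the joint eigenvectors through a quadratic pseudospectrum, in the terminology of Cerjan et al. (2023). For $q=(q_2,\dots,q_k)$, let $Y(q)$ be the vertical stack of the matrices $Y_j-q_jI_n$, $j\ge2$. For a unit vector $z$ and $\zeta=\Omega^Tz$, (13) gives
$$
\|Y(q)z\|=\Big(\sum_l\|p_l-q\|^2\zeta_l^2\Big)^{1/2}+O(\eta). \tag{14}
$$
In particular, $s_{\min}(Y(q))=\min_l\|p_l-q\|+O(\eta)$.

With $\ell=\eta\sqrt{\log N}$, the decoder performs three steps, in polynomial time since $k$ is fixed.

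1. Retain the points $q\in\eta\mathbb Z^{k-1}\cap[0,\log N]^{k-1}$ with $s_{\min}(Y(q))\le\ell$.
2. Select greedily a maximal subset with pairwise distances greater than $4\ell$.
3. For each selected $q$, output $Lz/\|Lz\|$, where the unit vector $z$ minimizes $\|Y(q)z\|$.

Each retained point is within $2\ell$ of some $p_i$, so at most $n$ points are selected. Each $p_i$ is within $O(\eta)$ of a retained point, and hence within $5\ell$ of a selected point $q$. If $i$ is isolated, (14) at this $q$ gives
$$
1-\zeta_i^2\le\frac{4\ell^2}{(r-5\ell)^2}=O(1/\log N).
$$
By (13), $Lz=\pm\sqrt{w_{i1}}\,v_i+O((\log N)^{-1/2})$. Therefore $\mathrm{ov}_i\ge1-O(1/\log N)$, which proves (i).

#### 5.3.4. Impossibility

Let $\eta=\eta_N^\star(\log N)^5$. Outside the event (9), leave the estimators unchanged. On (9), round the numbers $w_{i1}/\bar w_1$ and $w_{ij}/w_{i1}$, $j\ge2$, to a grid whose mesh is a small constant times $\eta$. Call the results $\alpha_i$ and $\pi_{ij}$, set $\pi_{i1}=1$, and put $z_i=\sqrt{\alpha_i}\,v_i$. The matrices
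$$
\tilde C_j=\rho_j\Big(I_N+\bar w_1\sum_i\pi_{ij}z_iz_i^T\Big) \tag{15}
$$
form an $\eta$-perturbation, since $\|V\|\le\gamma$. It is random given $X$ because of the auxiliary radii.

By Lemma 3, and since $\eta\le\delta$, the label $(\alpha,\pi)$ belongs to a deterministic set of cardinality $e^{O(n\log N)}$. For each label in this set, $\alpha_i=1+O(\delta)$, and the number of distinct vectors $(\pi_{ij})_j$ is
$$
O\big((\delta/\eta)^{k-1}\big)=O\big(N/\log^4N\big).
$$
Group the indices according to this vector, and call a group *large* if it has at least $m=\log^3N$ elements. Only $O(N/\log N)$ indices lie outside large groups.

The label depends on the sample, so we take a union bound over its values. Fix a decoder and a deterministic label. Let $\mathcal S$ be the set of matrices $Z=[z_1,\dots,z_n]$ with $\|Z\|\le2\gamma$ for which the decoder, applied to (15), achieves
$$
\max_l|\hat u_l^Tz_i|\ge\frac{\varepsilon}{2\gamma} \tag{16}
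$$
for at least $\varepsilon n$ indices. If (9) holds, this label occurs, and the decoder has $\varepsilon n$ overlaps at least $\varepsilon$, then $V\operatorname{diag}(\sqrt{\alpha_i})\in\mathcal S$.

For fixed $\alpha$, the likelihood ratio of $V\operatorname{diag}(\sqrt{\alpha_i})$ with respect to $V$ has second moment
$$
\prod_i\big(1-(\alpha_i-1)^2\big)^{-N/2}=e^{O(n\log^2N)} .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb P\big(V\operatorname{diag}(\sqrt{\alpha_i})\in\mathcal S\big)\le e^{O(n\log^2N)}\,\mathbb P(V\in\mathcal S)^{1/2}. \tag{17}
$$

Let $\Omega$ be block diagonal, with an independent Haar orthogonal block for each group. Then $V\Omega$ has the law of $V$. Replacing $Z=V$ by $V\Omega$ changes neither $\|Z\|$ nor (15), and so does not change the outputs $\hat u_l$.

Condition on $V$ with $\|V\|\le2\gamma$. The vectors $b_l=V^T\hat u_l$ are then fixed and have norm at most $2\gamma$. Condition (16) becomes $|b_l^T\Omega e_i|\ge\varepsilon/(2\gamma)$ for some $l$.

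If $V\Omega\in\mathcal S$, at least $\varepsilon n/2$ indices satisfying (16) lie in large groups. Among them we can choose a set $J$ with $|J|\ge\varepsilon n/6$ that contains at most half of each group. There are at most $(n+1)^n$ choices of $J$ together with an assignment $i\mapsto l(i)$.

Fix one such choice and reveal the columns $\Omega e_i$, $i\in J$, successively. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $m/2$. For a uniform unit vector $u$ in dimension $D$, we have $\mathbb P(|u_1|\ge t)\le2e^{-Dt^2/2}$. Taking $t=\varepsilon/(4\gamma^2)$ gives
$$
\mathbb P(V\in\mathcal S)\le(n+1)^n\big(2e^{-mt^2/4}\big)^{\varepsilon n/6}\le e^{-c_\varepsilon n\log^3N}
$$
for some $c_\varepsilon>0$. After insertion in (17) and summation over the $e^{O(n\log N)}$ labels, the bound tends to zero uniformly over decoders. This proves (ii). ∎

### 5.4. Proof of Proposition 1

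Normalize the columns of $X$ to unit length. Put $\sigma_i=\sum_{l\ne i}G_{il}^2$ and
$$
a=c_N\frac{1-r_N}{r_N}=\frac N{n^2}\sum_i\sigma_i-1 .
$$
The condition $0<r_N<1$ means $a>0$. By (2) and (5), the two equations in (1) become
$$
\frac1n\sum_iw_i(\hat\theta)=a,\qquad\Big(\frac1n\sum_i\frac1{w_i(\check\theta)}\Big)^{-1}=a .
$$

Each weight has positive derivative in $\theta$ and tends to $0$ as $\theta\downarrow0$. By (3), $w_i\ge\beta$, so each weight tends to $\infty$ as $\theta\uparrow1$. Both nodes therefore exist, are unique, and are analytic on $\{X\in\mathcal U:a>0\}$.

Since $n<N$, the matrices $A-\lambda_1(A)I_N$ and $B-\lambda_1(B)I_N$ are positive multiples of $\Sigma_{\hat\theta}-I_N$ and $\Sigma_{\check\theta}-I_N$. By (6), it suffices to show that, for $i\ne l$, the analytic function
$$
\Delta=\frac{w_i(\hat\theta)}{w_l(\hat\theta)}-\frac{w_i(\check\theta)}{w_l(\check\theta)}
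$$
does not vanish identically on any component of this set.

As $n\ge3$, each component contains a point $X$ with $\sigma_i\ne\sigma_l$. Follow the path
$$
X_t=XG^{-1/2}\big(I_n+t(G-I_n)\big)^{1/2},
$$
starting from $t=1$. Its columns have unit norm and are independent, and $a(t)=t^2(a+1)-1$. The path stays in the component until $a(t)$ reaches zero at some $t_0\in(0,1)$. Since $w_i\ge\beta$, both nodes tend to zero as $t\downarrow t_0$.

Apply the implicit function theorem to (3), in the unknowns $w_i/\beta$. These are analytic near $(\beta,t)=(0,t_0)$, with
$$
w_i/\beta=1+\beta t^2\sigma_i+O(\beta^2).
$$
In a neighborhood of this point, $w_i/w_l$ is therefore strictly monotone in $\beta$, and it equals one only at $\beta=0$.

For $t$ slightly larger than $t_0$, the weights at $\hat\theta$ are thus not all equal. Their harmonic mean is then smaller than their arithmetic mean, so $\check\theta\ne\hat\theta$. Strict monotonicity gives $\Delta\ne0$. ∎
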